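\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}

\title{Capacity Loss of the Gaussian Half-Duplex Relay Channel\\
with a Strong Source-Relay Link}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian half-duplex relay channel is compared with its full-duplex
counterpart as the source-relay gain $g$ grows and the average powers stay
fixed. The noises may be independent or physically degraded. With a
deterministic listen-transmit schedule, the capacity lost to half-duplex
operation is of order $1/\ln g$. It is shown that a schedule which depends on
the message makes the loss far smaller. If the relay may switch modes after
every real symbol, the loss is asymptotic to
$A e^{\kappa\sqrt{\ln g}}/(g\sqrt{\ln g})$, with $A$ and $\kappa$ in closed
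form. If it may switch after every complex symbol, the loss is an explicit
fractional power of $1/g$, up to logarithmic factors. If it may switch only
after every $d$ real symbols, for a fixed $d\ge3$, the logarithm of the loss
is asymptotic to an explicit multiple of $-(\ln g)^{2/d}$. In each case,
decode-forward coding with a non-Gaussian input meets the max-flow min-cut
bound to the stated accuracy.
\end{abstract}

\section{Introduction}
A half-duplex relay must fall silent in order to listen, while the
full-duplex relay of \cite{Cover79} need not. For Gaussian links and a
deterministic listen-transmit schedule, inner and outer bounds on the
half-duplex capacity are given in \cite{Host05}. It is observed in
\cite{Kramer04} that a random schedule, meaning one that depends on the
message, does better, and that Gaussian inputs are then suboptimal in general.
The capacity of the physically degraded channel with a random schedule is
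expressed in \cite{VWL07} as a maximum over input distributions. That paper
also builds full-duplex channels from the broadcast (BC) and multiple access
(MA) components of the half-duplex channel, and asks how the capacities
compare. It leaves the maximization open in the Gaussian case. The Gaussian
capacity has since been found to within a constant gap \cite{Cardone14}. In
the absence of a direct link, the optimal relay input is known to be discrete
and has been sought numerically \cite{Zlatanov14}.

In this paper, we ask how quickly the half-duplex constraint stops mattering
as the reception at the relay improves. When the source-relay power gain $g$
grows, the relay needs less time to listen, and the half-duplex and
full-duplex rates approach the same limit (see, e.g., \cite{Ong11}). Constant
gap results say nothing about the speed of this approach, and to our knowledge
it has not been determined. Since the entropy of the schedule vanishes with
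the listening time, one might expect a random schedule to be of little help.
The opposite is true.

Let the destination noise have unit variance, and let the source and relay
have fixed average powers $P_1,P_2>0$. Suppose that the relay may change its
mode once every $d$ real symbols, where $d$ is fixed. Thus $d=1$ is the
channel of \cite{VWL07}, and $d=2$ is the complex channel of
\cite{Cardone14}. Define
\begin{equation}
\begin{gathered}
V=(\sqrt{P_1}+\sqrt{P_2})^2,\qquad r=\frac{V}{1+V},\qquad
\tau=\sqrt{1-r^2},\qquad \lambda=\sqrt{\frac{1-\tau}{1+\tau}},\\
c=\frac{\sqrt{P_2/P_1}}{2(1+V)},\qquad
a_d=\Gamma\Big(1+\frac d2\Big)\Big(4\tau\ln\frac1\lambda\Big)^{d/2},\qquad
\kappa_d=\frac{\ln(1+V)}{a_d}.
\end{gathered}
\label{eqn:const}
\end{equation}
Let $\Delta_d$ be the full-duplex capacity minus the half-duplex capacity, in
nats per real symbol. We show that, for independent noises as well as for
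physically degraded noises, as $g\to\infty$,
\begin{eqnarray}
\Delta_1&\sim& c\,a_1e^{-\kappa_1^2/2}\;
   \frac{e^{\kappa_1\sqrt{\ln g}}}{g\sqrt{\ln g}},
\label{eqn:main1}\\
\Delta_2&=& g^{-1/(1+\kappa_2)}\,(\ln g)^{O(1)},
\label{eqn:main2}\\
\Delta_d&=&\exp\Big\{-(1+o(1))\big(\kappa_d^{-1}\ln g\big)^{2/d}\Big\},
   \qquad d\ge3.
\label{eqn:main3}
\end{eqnarray}
In comparison, the best deterministic schedule loses an amount of order
$1/\ln g$. Full or partial decode-forward with a random schedule and zero-mean
Gaussian inputs in each mode, as evaluated in \cite{Cardone14}, loses at least
a multiple of $1/(\ln g)^2$. Hence the gain needed for a loss $\epsilon$ is
exponential in a power of $1/\epsilon$ for these methods. The least gain
that suffices is polynomial in $1/\epsilon$ exactly when $d\le2$.

The main step is to find how much mass the input of a Gaussian channel can
place at the origin while the output stays nearly Gaussian. The tools have
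precedents. Gauss quadrature rules are used as channel inputs in \cite{Wu10},
and moment matrices give converses for Gaussian mixtures in \cite{Ma24}. The
Hermite expansion of the Gaussian kernel and rescaled quadrature rules appear
in numerical integration \cite{Karvonen19,Karvonen21}. Bounding an atom by a
Christoffel function is classical \cite{Szego75}.

\section{A Model for the Gaussian Half-Duplex Relay Channel}
We first describe the channel and recall the known bounds on its capacity.
We then derive a representation of the output distribution that serves both
the outer bound and the code construction. Throughout,
$C(x)=\frac12\ln(1+x)$, $\gamma_v$ is the law $\mathcal N(0,vI_d)$, and
$\gamma=\gamma_1$. Implied constants depend only on $P_1$, $P_2$, and $d$.

\subsection{Channel model with slotted relay state}
Time is divided into slots of $d$ real symbols. In each slot, the source sends
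$X_1\in\mathbb R^d$. The relay chooses a state $X_3\in\{l,t\}$ (listen or
transmit) and an input $X_2\in\mathbb R^d$ as functions of its past outputs,
with $X_2=0$ whenever $X_3=l$. The destination and the relay receive
\[
Y=X_1+X_2+N,\qquad
Y_1=\begin{cases}X_1+N_1&\text{if }X_3=l,\\ 0&\text{if }X_3=t,\end{cases}
\]
where $N\sim\gamma$ and $N_1\sim\gamma_{1/g}$ are drawn afresh in each slot.
Either $N$ and $N_1$ are independent, or the channel is physically degraded,
i.e., $N-N_1$ is independent of $N_1$. The energies per real symbol of the
source and the relay, averaged over time, messages, and noise, are at most
$P_1$ and $P_2$. Let $C_d$ be the capacity per real symbol.

This is a memoryless relay channel whose symbols are slots. Write
$\alpha=p(X_3=l)$. The max-flow min-cut bound and the decode-forward bound
\cite{Cover79,Kramer04,VWL07} state that
\begin{eqnarray}
d\,C_d&\le&\sup\min\{I(X_1;Y,Y_1|X_2,X_3),\ I(X_1,X_2,X_3;Y)\},
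\label{eqn:cut}\\
d\,C_d&\ge&\sup\min\{\alpha I(X_1;Y_1|X_3=l),\ I(X_1,X_2,X_3;Y)\}.
\label{eqn:df}
\end{eqnarray}
Both suprema are over input distributions with $\E|X_i|^2\le dP_i$ for
$i=1,2$, and with $X_2=0$ on $\{X_3=l\}$. We call the first term of each
minimum the BC term and the second the MA term.

\subsection{Representation of the output distribution}
Put $S=X_1+X_2$ and $U=S/\sqrt V$. The normalized output is
\[
\tilde Y=Y/\sqrt{1+V}=\sqrt r\,U+\sqrt{1-r}\,N .
\]
Let $D$ be the relative entropy of the law of $\tilde Y$ with respect to
$\gamma$. Expanding $D$ in terms of $h(Y)$ gives
\begin{equation}
I(X_1,X_2,X_3;Y)=d\,C(V)-\frac{dV-\E|S|^2}{2(1+V)}-D .
\label{eqn:ma}
\end{equation}

Let $h_k$, $k\in\{0,1,\ldots\}^d$, be the product Hermite polynomials,
orthonormal in $L^2(\gamma)$, and let $|k|$ be the total degree. We use the
inequality $|h_k(x)|\le e^{|x|^2/4}$ \cite{Indritz61} and Mehler's formula
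\cite{Szego75},
\begin{equation}
M_z(x,x'):=\sum_k z^{|k|}h_k(x)h_k(x')
=(1-z^2)^{-d/2}\exp\frac{2z\,x\cdot x'-z^2(|x|^2+|x'|^2)}{2(1-z^2)},
\quad |z|<1 .
\label{eqn:mehler}
\end{equation}
Given $U=x$, the density of $\tilde Y$ with respect to $\gamma$ is
$\ell_x=M_{\sqrt r}(x,\cdot)$. Hence
$\langle\ell_x,\ell_{x'}\rangle=M_r(x,x')$ in $L^2(\gamma)$, and
$\|\ell_x\|_2\le\tau^{-d/2}e^{|x|^2/4}$. For a signed measure $\nu$ with
$\int e^{|x|^2/4}\,\dd|\nu|<\infty$, define
$\|\nu\|=\|\int\ell_x\,\dd\nu(x)\|_2$. Since $\int\ell_x\,\dd\gamma(x)=1$, and
since relative entropy is at most the $\chi^2$-divergence,
\begin{equation}
D\le\|\mu-\gamma\|^2\qquad\text{if $U$ has law $\mu$.}
\label{eqn:chi}
\end{equation}

It is the square root of the kernel $M_r$ that we expand. Let
\[
\psi_k(x)=\tau^{-d/4}h_k(u)\,e^{-(1-\tau)|u|^2/4},\qquad u=x/\sqrt\tau .
\]
A change of variables shows that the $\psi_k$ are orthonormal in
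$L^2(\gamma)$. We have $\lambda/(1-\lambda^2)=r/(2\tau)$ and
$\lambda^2/(1-\lambda^2)=(1-\tau)/(2\tau)$, so (\ref{eqn:mehler}) gives
\[
\sum_k\lambda^{|k|}\psi_k(x)\psi_k(x')
=[\tau(1-\lambda^2)]^{-d/2}
 \exp\frac{2r\,x\cdot x'-r^2(|x|^2+|x'|^2)}{4\tau^2}
=\sqrt{\frac{M_r(x,x')}{(1-\lambda^2)^d}} .
\]
Squaring and integrating against $\nu\times\nu$, we get
\begin{equation}
\|\nu\|^2=(1-\lambda^2)^d\sum_{j,k}\lambda^{|j|+|k|}
\Big(\int\psi_j\psi_k\,\dd\nu\Big)^2 .
\label{eqn:norm}
\end{equation}
The sum and the integral may be exchanged because, by the Cauchy--Schwarz
inequality, the absolute values of the terms add up to at most
$\|\ell_x\|_2\|\ell_{x'}\|_2$.

Finally, (\ref{eqn:mehler}) at the origin gives
$\sum_{|k|\le2n}h_k(0)^2=\binom{n+d/2}{n}$. Define
\[
\alpha_n=\Big(\sum_{|k|\le2n}\psi_k(0)^2\Big)^{-1}
=\tau^{d/2}\binom{n+d/2}{n}^{-1}
=\Gamma\Big(1+\frac d2\Big)\Big(\frac\tau n\Big)^{d/2}
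 \Big(1+O\Big(\frac1n\Big)\Big).
\]
Below, $\epsilon$ is a small rate loss and $L=\ln(1/\epsilon)$. We will use
the fact that
\begin{equation}
n=\frac{L}{4\ln(1/\lambda)}+O(\ln L)
\quad\text{implies}\quad
\alpha_n=a_dL^{-d/2}\Big(1+O\Big(\frac{\ln L}{L}\Big)\Big).
\label{eqn:alphan}
\end{equation}

\section{Outer Bound on the Capacity}
\label{sec:outer}
Suppose that $C_d>C(V)-\epsilon$, and fix an input for which both terms in
(\ref{eqn:cut}) are at least $d(C(V)-\epsilon)$. We show that the source can
spend only $O(\epsilon)$ power on the relay, and that the relay can listen
only for a fraction of about $a_dL^{-d/2}$ of the time.

Let $W=X_1-\sqrt{P_1/P_2}\,X_2$ and $w=\E|W|^2/d$. The identity
\[
|S|^2+\sqrt{P_2/P_1}\,|W|^2
=\sqrt V\big(|X_1|^2/\sqrt{P_1}+|X_2|^2/\sqrt{P_2}\big)
\]
and the power constraints give
\begin{equation}
\E|S|^2/d\le V-2(1+V)cw .
\label{eqn:coh}
\end{equation}
By (\ref{eqn:ma}), the MA term is at most $d\,C(V)-dcw-D$. Thus
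\begin{equation}
w\le\epsilon/c,\qquad D\le d\epsilon .
\label{eqn:small}
\end{equation}
When the relay listens, $W=X_1=S$, and the two outputs together have a power
gain of at most $g+1$. When it transmits, $Y$ is equivalent to $W+N$ given
$X_2$. Bounding each mode by the Gaussian capacity and using $C(x)\le x/2$ in
the transmit mode, we obtain from the BC term
\begin{equation}
C(V)-\epsilon\le\alpha\,C\Big(\frac{(g+1)w}{\alpha}\Big)+\frac w2 .
\label{eqn:bc}
\end{equation}

\subsection{Test functions at the destination}
To bound $\alpha$, we need to deduce from $D\le d\epsilon$ that
$\E[\psi_j(U)\psi_k(U)]$ is close to $\delta_{jk}$. Inequality
(\ref{eqn:chi}) points the wrong way for this purpose. We therefore construct
functions $F_{jk}$ such that
\begin{equation}
\E[F_{jk}(\tilde Y)\,|\,U=x]=\psi_j(x)\psi_k(x)
\label{eqn:lift}
\end{equation}
and, for $|j|,|k|\le2n$,
\begin{equation}
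\|F_{jk}\|_\infty=O(n^{d/2}\lambda^{-4n}),\qquad
\|F_{jk}\|_2=O(\lambda^{-2n}).
\label{eqn:Fbounds}
\end{equation}

First let $d=1$, and put $b=\frac1{1-\tau}-\frac{1-r}{r\tau}$. Since
$\tau^2\ge r(1-r)$, we have $br^2=1+\tau-r(1-r)/\tau\ge1$. As
$\lambda=(1-\tau)/r$, this says that $b(1-\tau)^2\ge\lambda^2$. For complex
$z,z'$, define
\[
\Phi(y;z,z')=\frac1{\sqrt{\tau b(1-\tau)}}
\exp\Big\{-\frac1{2b}\Big(\frac y{\sqrt{r\tau}}-\frac{z+z'}{1-\tau}\Big)^2
+\frac{(z+z')^2}{4\lambda^2}-\frac{(z-z')^2}4\Big\},
\]
and define $F_{jk}$ by $\Phi=\sum_{j,k}F_{jk}(y)z^jz'^k/\sqrt{j!\,k!}$. Write
$z+z'=s+is'$ with $s,s'$ real. For real $y$, the real part of the exponent is
at most
\[
\frac{s'^2}{2b(1-\tau)^2}+\frac{s^2-s'^2}{4\lambda^2}+\frac{|z-z'|^2}4
\le\frac{|z+z'|^2+|z-z'|^2}{4\lambda^2}
=\frac{|z|^2+|z'|^2}{2\lambda^2}.
\]
Cauchy's estimate on the circles $|z|=\lambda\sqrt{j+1}$ and
$|z'|=\lambda\sqrt{k+1}$, together with Stirling's formula, gives
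\[
\|F_{jk}\|_\infty=O\big((j+1)^{1/4}(k+1)^{1/4}\lambda^{-j-k}\big).
\]
Given $U=x$, the variable $\tilde Y/\sqrt{r\tau}$ is Gaussian with mean
$u=x/\sqrt\tau$ and variance $\frac1{1-\tau}-b$. A Gaussian integral then
yields
\[
\E[\Phi(\tilde Y;z,z')\,|\,U=x]
=\tau^{-1/2}\exp\Big\{(z+z')u-\frac{z^2+z'^2}2-\frac{(1-\tau)u^2}2\Big\}.
\]
Since $\sum_kh_k(u)z^k/\sqrt{k!}=e^{zu-z^2/2}$, comparing coefficients proves
(\ref{eqn:lift}). The comparison is justified because the bound on $\Phi$ is
uniform in $y$.

For general $d$, take the product of these functions over the coordinates.
This gives (\ref{eqn:lift}) and the first bound in (\ref{eqn:Fbounds}). For
the second bound, let $\nu$ be a finitely supported signed measure. By
(\ref{eqn:lift}) and (\ref{eqn:norm}),
\[
\Big|\Big\langle F_{jk},\int\ell_x\,\dd\nu\Big\rangle\Big|
=\Big|\int\psi_j\psi_k\,\dd\nu\Big|
\le(1-\lambda^2)^{-d/2}\lambda^{-(|j|+|k|)/2}\|\nu\| .
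\]
By (\ref{eqn:mehler}), a function orthogonal to every $\ell_x$ has no nonzero
Hermite coefficient. So the $\ell_x$ span a dense subspace of $L^2(\gamma)$,
and the second bound follows.

\subsection{Bound on the listening time}
\label{sec:listen}
Let $f$ be the density of $\tilde Y$ with respect to $\gamma$. We have
$f-1=2(\sqrt f-1)+(\sqrt f-1)^2$, and the squared Hellinger distance
$\|\sqrt f-1\|_2^2$ is at most $D$. Also, integrating (\ref{eqn:lift}) against
$\gamma$ gives $\int F_{jk}\,\dd\gamma=\delta_{jk}$. Hence
\[
\big|\E[\psi_j(U)\psi_k(U)]-\delta_{jk}\big|
=\Big|\int F_{jk}(f-1)\,\dd\gamma\Big|
\le2\|F_{jk}\|_2\sqrt D+\|F_{jk}\|_\infty D .
\]
Let $n$ be the largest integer with $\lambda^{-4n}\epsilon\le n^{-2d-2}$, so
that (\ref{eqn:alphan}) applies. By (\ref{eqn:small}) and
(\ref{eqn:Fbounds}), the right hand side above is $O(n^{-d-1})$ for
$|j|,|k|\le2n$. There are $O(n^d)$ indices of degree at most $2n$. The matrix
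$(\E[\psi_j(U)\psi_k(U)])$ on these indices is therefore within $O(1/n)$ of
the identity in operator norm. It follows that
$\phi=\alpha_n\sum_{|k|\le2n}\psi_k(0)\psi_k$ satisfies
\begin{equation}
\phi(0)=1,\qquad \E[\phi(U)^2]\le\alpha_n(1+O(1/n)).
\label{eqn:chris}
\end{equation}

In the listening slots $U$ is small but need not vanish, so we also need a
lower bound on $\phi^2$ near the origin. With $\eta_k(u)=h_k(u)e^{-|u|^2/4}$,
\[
\tilde\phi(x):=\phi(x)e^{-|x|^2/4}
=\alpha_n\tau^{-d/2}\sum_{|k|\le2n}h_k(0)\,\eta_k(x/\sqrt\tau).
\]
We have $|\eta_k|\le1$, and in one dimension
$2\eta_k'=\sqrt k\,\eta_{k-1}-\sqrt{k+1}\,\eta_{k+1}$. So $\tilde\phi$ has
Lipschitz constant $O(n^{d+1})$, and for all $x$,
\[
\phi(x)^2\ge\tilde\phi(x)^2\ge2\tilde\phi(x)-1\ge1-O(n^{d+1})|x| .
\]
Integrate this over $\{X_3=l\}$, noting that
$\E[|U|\,1_{\{X_3=l\}}]\le\sqrt{dw/V}=O(\sqrt\epsilon)$. With
(\ref{eqn:chris}) and (\ref{eqn:alphan}), we get
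\begin{equation}
\alpha\le\bar\alpha,\qquad\text{where}\quad
\bar\alpha=a_dL^{-d/2}\Big(1+O\Big(\frac{\ln L}L\Big)\Big).
\label{eqn:abar}
\end{equation}

The function $\alpha C(x/\alpha)$ increases in both $\alpha$ and $x$.
Substituting (\ref{eqn:small}) and (\ref{eqn:abar}) in (\ref{eqn:bc}) thus
gives
\[
g+1\ge\frac{c\bar\alpha}\epsilon
\Big(\exp\frac{\ln(1+V)-O(\epsilon)}{\bar\alpha}-1\Big).
\]
Define
\[
\Psi(L)=L+\kappa_dL^{d/2}+\ln\big(c\,a_dL^{-d/2}\big).
\]
Taking logarithms, we conclude that there is a constant $K$ such that, for all
sufficiently small $\epsilon$,
\begin{equation}
C_d>C(V)-\epsilon\quad\text{implies}\quad
\ln g\ge\Psi(L)-KL^{d/2-1}\ln L .
\label{eqn:outer}
\end{equation}

\section{Achievability}
The outer bound indicates what a good code should do. The source and the relay
should send a common signal coherently, and the relay should listen exactly
when that signal is zero. Its silences are then ordinary symbols of a codebook
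whose output is nearly Gaussian, and they cost almost no rate. During the
silences, the source sends new information so weakly that the output
distribution hardly changes. To approach equality in (\ref{eqn:chris}), we
build the common signal from a quadrature rule with a node at the origin.

\subsection{Relay input construction}
\label{sec:quad}
We construct, for every large $n$, a probability measure $\mu_n$ on
$\mathbb R^d$ with
\begin{equation}
\int|x|^2\,\dd\mu_n=d,\qquad
\mu_n(\{0\})\ge\alpha_n(1-O(1/n)),\qquad
\|\mu_n-\gamma\|^2=O(n^{3d}\lambda^{4n}).
\label{eqn:mun}
\end{equation}
The implied constants will be uniform when $V$ ranges over a compact subset of
$(0,\infty)$.

Consider the Gauss--Radau rule for the $\chi^2_d$ distribution with a fixed
node at $0$ and $n$ free nodes $s_1,\ldots,s_n$. We need the following
standard facts \cite{Gautschi04,Szego75}. The weights are positive, and the
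rule is exact for polynomials of degree at most $2n$. The numbers $s_i/2$ are
the zeros of the Laguerre polynomial of degree $n$ and parameter $d/2$, so
$0<s_i=O(n)$. The rule does not overestimate the integral of a function whose
derivative of order $2n+1$ is nonnegative on $[0,\infty)$.

Let $\omega_n$ be the spherically symmetric law on $\mathbb R^d$ under which
$|u|^2$ is distributed according to this rule. Averaging over spheres shows
that $\omega_n$ and $\gamma$ agree on all polynomials of degree at most
$4n+1$. If $p$ is a polynomial of degree at most $2n$ with $p(0)=1$, then
$\omega_n(\{0\})\le\int p^2\,\dd\omega_n=\int p^2\,\dd\gamma$, with equality
for $p(u)=\prod_i(1-|u|^2/s_i)$. Minimizing over $p$ gives
\[
\omega_n(\{0\})=\Big(\sum_{|k|\le2n}h_k(0)^2\Big)^{-1}=\tau^{-d/2}\alpha_n .
\]
Moreover, since $|u|^2=O(n)$ on the support of $\omega_n$,
\begin{equation}
\int e^{|u|^2/2}\,\dd\omega_n
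\le O(1)\int e^{(1-1/n)|u|^2/2}\,\dd\omega_n
\le O(1)\int e^{(1-1/n)|u|^2/2}\,\dd\gamma=O(n^{d/2}).
\label{eqn:expmom}
\end{equation}

Now rescale and reweight $\omega_n$ to obtain the positive measure $\nu_n$
given by
\[
\int F\,\dd\nu_n
=\tau^{d/2}\int F(\sqrt\tau\,u)\,e^{(1-\tau)|u|^2/2}\,\dd\omega_n(u).
\]
Then $\nu_n(\{0\})=\alpha_n$ and
$\int\psi_j\psi_k\,\dd\nu_n=\int h_jh_k\,\dd\omega_n$. The last integral
equals $\delta_{jk}$ when $|j|+|k|\le4n+1$. It is $O(n^{d/2})$ for all $j,k$,
by (\ref{eqn:expmom}). There are $O(m^{2d-1})$ pairs with $|j|+|k|=m$, so
(\ref{eqn:norm}) gives
\[
\xi^2:=\|\nu_n-\gamma\|^2
\le O(n^d)\sum_{m\ge4n+2}m^{2d-1}\lambda^m=O(n^{3d}\lambda^{4n}).
\]

It remains to correct the mass and the power. Take the inner products of
$\int\ell_x\,\dd(\nu_n-\gamma)$ with $1$ and with $|y|^2$. They show that
$\nu_n$ has mass $1+O(\xi)$ and second moment $d+O(\xi)$. Normalize $\nu_n$ to
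have mass one. Then mix it, with weight $O(\xi)$, with a point mass at the
origin or at a point with $|x|^2=2d$, so that the second moment becomes
exactly $d$. Each step moves the measure by $O(\xi)$ in the norm $\|\cdot\|$
and retains a fraction $1-O(\xi)$ of the atom at the origin. The resulting
$\mu_n$ satisfies (\ref{eqn:mun}).

\subsection{Encoding scheme and its rate}
Given a small $\epsilon$, set
\[
w=\frac\epsilon c\Big(1-\frac1L\Big),\qquad
V'=\big(\sqrt{P_1-w}+\sqrt{P_2}\big)^2 .
\]
In this subsection, $r$, $\tau$, $\lambda$, $D$, $\|\cdot\|$, and $\mu_n$ are
formed with $V'$ in place of $V$. Identity (\ref{eqn:ma}) remains valid after
this replacement. Since $V'=V+O(\epsilon)$, the constant $a_d$ in
(\ref{eqn:alphan}) changes by $O(\epsilon)$, which the error term absorbs.

Let $n$ be the smallest positive integer with
$n^{3d}\lambda^{4n}\le\epsilon/L^2$. Let $U\sim\mu_n$ and $Z\sim\gamma$ be
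independent, and let $\alpha=\mu_n(\{0\})$. By (\ref{eqn:alphan}) and
(\ref{eqn:mun}), $\alpha\ge\underline\alpha$, where
$\underline\alpha=a_dL^{-d/2}(1-O(\ln L/L))$. We use the block Markov code
behind (\ref{eqn:df}) with $X_3=l$ exactly when $U=0$, and with
\[
X_2=\sqrt{P_2}\,U,\qquad
X_1=\sqrt{P_1-w}\,U+1_{\{U=0\}}\sqrt{w/\alpha}\,Z .
\]
Both power constraints hold, and $\E|S|^2=d(V'+w)$.

Consider the MA term. The law of $S/\sqrt{V'}$ is
$\mu_n+\alpha(\gamma_v-\delta_0)$, where $v=w/(\alpha V')\to0$. The function
$\int\ell_x\,\dd\gamma_v(x)$ is the density of $\gamma_{1-r+rv}$ with respect
to $\gamma$. For $0\le v\le1/2$, its derivative in $v$ is a quadratic
polynomial times a decaying Gaussian, and is uniformly bounded. Hence
$\alpha\|\gamma_v-\delta_0\|=O(\alpha v)=O(\epsilon)$. By (\ref{eqn:chi}),
(\ref{eqn:mun}), and the triangle inequality, $D=O(\epsilon/L^2)$. Now
(\ref{eqn:ma}) and the concavity of $C$ give
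\[
\frac1dI(X_1,X_2,X_3;Y)=C(V')+\frac w{2(1+V')}-\frac Dd
\ge C(V'+w)-O(\epsilon/L^2).
\]
Since $V'+w=V-w\sqrt{P_2/P_1}+O(w^2)$, the right hand side is
$C(V)-\epsilon+\epsilon/L-O(\epsilon/L^2)$. This exceeds $C(V)-\epsilon$ for
small $\epsilon$.

The BC term in (\ref{eqn:df}), divided by $d$, is
$\alpha C(gw/\alpha)\ge\underline\alpha C(gw/\underline\alpha)$. It is at
least $C(V)$ as soon as
\[
\ln g\ge\ln\frac{\underline\alpha}w+\frac{\ln(1+V)}{\underline\alpha}
=\Psi(L)+O(L^{d/2-1}\ln L).
\]
Thus, enlarging $K$ if necessary, for all sufficiently small $\epsilon$,
\begin{equation}
\ln g\ge\Psi(L)+KL^{d/2-1}\ln L\quad\text{implies}\quad
C_d\ge C(V)-\epsilon .
\label{eqn:inner}
\end{equation}

This matches the outer bound (\ref{eqn:outer}). Indeed, both functions
$\Psi(L)\pm KL^{d/2-1}\ln L$ are eventually increasing and unbounded. For
large $g$, let $L_-<L_+$ be the points at which they reach $\ln g$. Then
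(\ref{eqn:outer}) and (\ref{eqn:inner}) give
$e^{-L_+}\le C(V)-C_d\le e^{-L_-}$, and we have proved the following.

\medskip\noindent\textbf{Theorem.}
\emph{Fix $P_1,P_2>0$ and $d\ge1$, and let the noises be independent or
physically degraded. Write $C_d=C(V)-e^{-L}$. As $g\to\infty$, we have
$L\to\infty$ and}
\begin{equation}
\ln g=L+\kappa_dL^{d/2}+\ln\big(c\,a_dL^{-d/2}\big)+O(L^{d/2-1}\ln L).
\label{eqn:law}
\end{equation}

The three regimes arise from the competition between the first two terms. For
$d=1$, the error term tends to zero and
$\sqrt L=\sqrt{\ln g}-\kappa_1/2+o(1)$. Exponentiating (\ref{eqn:law}) gives
\[
C(V)-C_1\sim\frac{c\,a_1}{g\sqrt L}\,e^{\kappa_1\sqrt L}
\sim c\,a_1e^{-\kappa_1^2/2}\,\frac{e^{\kappa_1\sqrt{\ln g}}}{g\sqrt{\ln g}} .
\]
For $d=2$, we get $(1+\kappa_2)L=\ln g+O(\ln\ln g)$. For $d\ge3$, we get
$\kappa_dL^{d/2}\sim\ln g$. So $C(V)-C_d$ obeys
(\ref{eqn:main1})--(\ref{eqn:main3}). Section~\ref{sec:fd} shows that $C(V)$
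may be replaced by the full-duplex capacity.

\section{Random vs.\ Deterministic Schedule}
Let $C_{\rm det}$ be the capacity when the schedule is fixed in advance. The
slot length is now immaterial, so we take $d=1$. The bounds (\ref{eqn:cut})
and (\ref{eqn:df}) hold with the MA term replaced by $I(X_1,X_2;Y|X_3)$
\cite{Host05,VWL07}. Define
\[
G(v)=C(V)-C(v)+\frac{v-V}{2(1+V)},\qquad B=\min_{v\ge0}\{G(v)+cv\}.
\]
By concavity, $G\ge0$ with equality only at $v=V$. Hence $B>0$.

Consider an input for which both terms of the outer bound are at least
$C(V)-\epsilon$. Let $v$ and $v'$ be the second moments of $S$ in the listen
and transmit modes. Bounding $C(v')$ by the tangent at $V$ and using
(\ref{eqn:coh}), we obtain
\[
\epsilon\ge C(V)-\alpha C(v)-(1-\alpha)C(v')\ge\alpha G(v)+cw\ge\alpha B,
\]
where the last step uses $w\ge\alpha v$. If $\epsilon\to0$ as $g\to\infty$,
then $\alpha,w\to0$, and (\ref{eqn:bc}) forces
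$\alpha\ln g\ge\ln(1+V)-o(1)$.

Conversely, fix $v>0$ and let $\alpha=C(V)/C(gv)$. Use a Gaussian input of
variance $v$ while the relay listens, and spend all remaining power on fully
correlated Gaussian inputs while it transmits. Then
$(1-\alpha)v'=(\sqrt{P_1-\alpha v}+\sqrt{P_2})^2$, and the rate is
$C(V)-\alpha(G(v)+cv)+O(\alpha^2)$. Optimizing $v$, we conclude that
\begin{equation}
C(V)-C_{\rm det}\sim\frac{B\ln(1+V)}{\ln g}.
\label{eqn:det}
\end{equation}

Randomizing the schedule is not enough by itself. For any fixed $d$, suppose
that $(X_1,X_2)$ is zero-mean Gaussian given $X_3$, and that both terms in
(\ref{eqn:cut}) are at least $d(C(V)-\epsilon)$, with
$\epsilon\le(\ln g)^{-2}$. For large $g$, (\ref{eqn:small}) and (\ref{eqn:bc})
give $\alpha\ge C(V)/\ln g$, and hence $w/\alpha\to0$. Let $T$ be the variance
of the first coordinate of $\tilde Y$ given $X_3$. On $\{X_3=l\}$ it tends to
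$1-r<1$. The bounded function $\cos(\sqrt2y)-2e^{-1/2}\cos y+e^{-1}$ of that
coordinate has mean zero under $\gamma$. Its actual mean is
$\E[(e^{-T/2}-e^{-1/2})^2]$, which is at least a constant times $\alpha$. By
Pinsker's inequality, $D$ is at least a constant times $\alpha^2$. Thus
$\epsilon$ is at least a constant times $(\ln g)^{-2}$. The full and partial
decode-forward rates of an input never exceed its value in (\ref{eqn:cut}),
so they lose at least as much. In contrast, the loss in (\ref{eqn:law}) decays
faster than every power of $1/\ln g$, for every fixed $d$.

\section{Full-duplex Comparison}
\label{sec:fd}
The construction in \cite{VWL07} associates with the half-duplex channel every
memoryless full-duplex channel in which, given the inputs,
$Y\sim\mathcal N(x_1+x_2,1)$ and $Y_1\sim\mathcal N(x_1,1/g)$. The dependence
between the two outputs is left free. Let $C_{\rm FD}$ be the capacity of any
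such channel. The MA cut gives $C_{\rm FD}\le C(V)$. For a lower bound, use
decode-forward \cite{Cover79} with $X_2=\sqrt{P_2}\,U$ and
$X_1=\sqrt{P_1-w}\,U+\sqrt w\,Z$, where $U$ and $Z$ are independent standard
Gaussian variables and $w=V/g$. This gives
\[
C_{\rm FD}\ge\min\Big\{C(gw),\,
C\big(P_1+P_2+2\sqrt{P_2(P_1-w)}\big)\Big\}=C(V)-O(1/g).
\]
By (\ref{eqn:law}), $g\,(C(V)-C_d)\to\infty$ for every $d$. Therefore
$\Delta_d=C_{\rm FD}-C_d\sim C(V)-C_d$, whichever full-duplex channel is
chosen. This completes the proof of (\ref{eqn:main1})--(\ref{eqn:main3}). For
the same reason, (\ref{eqn:det}) holds with $C_{\rm FD}$ in place of $C(V)$.

For example, $P_1=P_2=1$ gives $V=4$, $\tau=3/5$, and $\lambda=1/2$. With the
constants rounded, the loss behaves as $0.40/\ln g$ for a deterministic
schedule, as $g^{-0.51}$ for switching between complex symbols, and as
$0.042\,e^{1.41\sqrt{\ln g}}/(g\sqrt{\ln g})$ for switching between real
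symbols.

\section{Two-hop Channels and Per-mode Power Constraints}
Suppose that the direct link is absent, so that $Y=X_2+N$. Set $V=P_2$ in the
definitions of $r$, $\tau$, $\lambda$, $a_d$, and $\kappa_d$. The full-duplex
capacity equals $C(V)$ for large $g$. With independent noises, the bounds
(\ref{eqn:cut}) and (\ref{eqn:df}) both reduce to the supremum of
$\min\{d\alpha C(gP_1/\alpha),I(X_2;Y)\}$. Sections~\ref{sec:listen} and
\ref{sec:quad} apply to $U=X_2/\sqrt{P_2}$. They show that the largest
$\alpha$ compatible with $I(X_2;Y)\ge d(C(V)-\epsilon)$ is
\begin{equation}
a_dL^{-d/2}\big(1+O(\ln L/L)\big).
\label{eqn:duty}
\end{equation}
On the other hand, the least $\alpha$ with
$\alpha C(gP_1/\alpha)\ge C(V)-o(1)$ is asymptotic to $\ln(1+V)/\ln g$. So
(\ref{eqn:main3}) holds for the two-hop channel for every $d\ge1$. In
particular, the real channel studied in \cite{Zlatanov14} loses only
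$\exp\{-(1+o(1))(\ln g)^2/\kappa_1^2\}$ to half-duplex operation. Formula
(\ref{eqn:duty}) also applies to the idealized duty cycle constraint of
\cite{Zhang12}. At a fixed signal-to-noise ratio $V$, requiring a fraction $q$
of zero symbols lowers the capacity of the real Gaussian channel by
$\exp\{-a_1^2/q^2+O(\ln(1/q))\}$ as $q\to0$.

The results so far let the nodes save the energy that they do not spend while
the relay listens. This assumption cannot be dropped. Restore the direct link,
let $d=1$, and impose the constraints used for the deterministic schedule in
\cite{VWL07}, namely $\E[X_1^2|X_3]\le P_1$ and $\E[X_2^2|X_3=t]\le P_2$. The
capacity expression of \cite{VWL07} for the degraded channel is the maximum of
\[
\min\{\alpha I(X_1;Y_1|X_3=l)+(1-\alpha)I(X_1;Y|X_2,X_3=t),\
I(X_1,X_2,X_3;Y)\}.
\]
Under these constraints it can be evaluated exactly for large $g$. Define
$\beta\in[0,1]$ by $|\E[X_1X_2|X_3=t]|=\sqrt{\beta P_1P_2}$, and put
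$Q=P_2+2\sqrt{\beta P_1P_2}$. Then $\E S^2\le P_1+(1-\alpha)Q$. In the
transmit mode, the best linear estimate of $X_1$ from $X_2$ has mean square
error at most $(1-\beta)P_1$. So the maximum is at most
\begin{equation}
\max_{0\le\alpha,\beta\le1}\min\big\{
\alpha C(gP_1)+(1-\alpha)C((1-\beta)P_1),\ C(P_1+(1-\alpha)Q)\big\}.
\label{eqn:permode}
\end{equation}
Suppose that a maximizer of (\ref{eqn:permode}) satisfies $\alpha<1$,
$\beta>0$, and $\alpha^2Q\le(1+\alpha)\beta P_1$. Then
\[
\frac{\gamma_{\beta P_1+(1-\alpha)Q}-\alpha\,\gamma_{\beta P_1}}{1-\alpha}
\]
is a probability measure. Indeed, the ratio of the first Gaussian density to
the second is smallest at the origin, and the last condition says that it is
at least $\alpha$ there. The variance of this measure is
$(\sqrt{\beta P_1}+\sqrt{P_2})^2$. Let $U$ have this law, rescaled to unit
variance, and let $Z$ be an independent standard Gaussian variable. In the
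transmit mode, set $X_2=\sqrt{P_2}\,U$ and
$X_1=\sqrt{\beta P_1}\,U+\sqrt{(1-\beta)P_1}\,Z$. In the listen mode, set
$X_1=\sqrt{P_1}\,Z$. The law of $S$ is then
\[
\alpha\gamma_{P_1}+\big(\gamma_{P_1+(1-\alpha)Q}-\alpha\gamma_{P_1}\big)
=\gamma_{P_1+(1-\alpha)Q},
\]
and both terms of (\ref{eqn:permode}) are attained. As $g\to\infty$, the value
of (\ref{eqn:permode}) tends to $C(V)$, which forces
$(\alpha,\beta)\to(0,1)$. Hence the conditions hold for all sufficiently large
$g$. In this range, and under per-mode constraints, the input above solves the
maximization left open in \cite{VWL07}. Its loss is again of order $1/\ln g$,
since $\alpha$ must be at least of this order and each listening slot forfeits
received power.

Under average power constraints, our inputs are optimal only to the accuracy
of (\ref{eqn:law}), and the exact maximizers at finite $g$ remain unknown. For
$d\ge2$, relation (\ref{eqn:law}) determines the loss up to a power of
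$\ln g$, which we have not identified.

\end{document}
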